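\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\inp}{\operatorname{in}}
\newcommand{\out}{\operatorname{out}}
\newcommand{\Span}{\operatorname{span}}

\title{The Dimension Momentum ResNets Need\\
to Exactly Represent Generic tanh and SiLU ResNets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Momentum ResNets take the same parameters as ResNets, and they are reversible, so
their activations need not be stored. We determine how large their state must be
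if they are also to compute the same \emph{function} as a given ResNet. The
target is a ResNet of depth $k$ on $\RR^d$ with generic weights, whose blocks
have one hidden layer of $p\ge 3d$ tanh or SiLU neurons. The Momentum ResNet is
zero-padded to dimension $D$, and its residual functions have an affine term and
one hidden layer with the same activation. With no limit on its depth, width or
weights, the least $D$ allowing an exact representation is $d+\lfloor k/2\rfloor$
when $k\le d+1$. For all $k$, the least state dimension $2D$ is within $3d$ of
$d\log_2(1+k/d)$. If $p=O(d)$ and the number of neurons may only grow by a
polynomial factor in $k$, it becomes $(1+o(1))\,d\log_2 k$, the same order as the
memory of checkpointing. The lower bounds also hold for RevNets and additive
coupling networks. They concern exact representation only, and they require no
oracle, pebbling or complexity assumption.
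\end{abstract}

\section{Introduction}

\paragraph{Problem setup.}
Consider a residual network (ResNet) of depth $k\ge1$ on $\RR^d$,
\begin{equation}\label{eq:resnet}
x_0=x,\qquad x_{n+1}=x_n+W_n\,\sigma(U_nx_n+b_n)\quad(0\le n<k),
\end{equation}
with $U_n\in\RR^{p\times d}$, $b_n\in\RR^p$ and $W_n\in\RR^{d\times p}$. Plain
backpropagation stores all the $x_n$. To avoid this, \citet{sander} introduced
Momentum ResNets, which iterate
\begin{equation}\label{eq:momentum}
v_{n+1}=\gamma v_n+(1-\gamma)f_n(y_n),\qquad y_{n+1}=y_n+v_{n+1},
\end{equation}
where $y_n,v_n\in\RR^D$ and $\gamma\in(0,1)$. These iterations have a closed-form
inverse. In exact arithmetic, the $2D$ numbers of the current state therefore
replace the whole history.

\citet{sander} give two reasons to think that little is lost in passing from
\eqref{eq:resnet} to \eqref{eq:momentum}. In continuous time, every first-order
model is also a second-order model for a suitable vector field (their
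Proposition~3). In practice, the weights of a trained ResNet can be copied into a
Momentum ResNet, and a short refit gives a comparable accuracy. The natural
common strengthening would be a conversion of finite networks that preserves the
function $x\mapsto x_k$ and keeps a state of size $O(d)$. We show that for
generic tanh and SiLU ResNets with $p\ge3d$ there is no such conversion, and we
find the state size that is needed.

\paragraph{Contributions.}
We prove a lower bound on the state of any reversible network that exactly
represents such a ResNet using the same activation (Theorem~\ref{th:lower}). The
reversible network may have any depth, width and weights. We match this bound by
a construction (Proposition~\ref{prop:upper}), which gives the optimal dimensions
of Table~\ref{tab:summary} (Theorem~\ref{th:optimal}). In particular, Momentum
ResNets with one-hidden-layer residual functions and no padding already fail at
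depth $k=2$. With padding by a constant factor, their size is exponential in $k$,
and no size suffices once $k/d$ exceeds a constant.

\begin{table}[h]
\centering
\caption{\textbf{Least state dimension $2D$} of a Momentum ResNet that exactly
represents a generic tanh or SiLU ResNet with $p\ge3d$.}\label{tab:summary}
\medskip
\begin{tabular}{lll}
\toprule
Neurons allowed & Regime & Least value of $2D$\\
\midrule
unlimited & $k\le d+1$ & $2d+2\lfloor k/2\rfloor$\\
unlimited & all $k$ and $d$ & $d\log_2(1+k/d)$, up to $\pm3d$\\
$2pk^c$, with $c\ge\log_23$ fixed & $p=O(d)$, $k\to\infty$ & $(1+o(1))\,d\log_2k$\\
\bottomrule
\end{tabular}
\end{table}

The main difficulty is that a state coordinate need not hold an activation of the
ResNet. It can hold a partial sum, or a mixture of neurons from many layers, so
pebbling bounds do not apply. We use a dimension count along time windows that
grow in both directions, together with a new combinatorial lemma about such
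windows. We also show that the lower bound does not extend to approximation with
unbounded weights (Proposition~\ref{prop:approx}).

\section{Background and previous works}

\paragraph{Backpropagation and reversible architectures.}
Checkpointing differentiates \eqref{eq:resnet} with $O(\log k)$ stored
activations and $O(k\log k)$ block evaluations \citep{griewank}. Additive
coupling networks \citep{dinh}, RevNets \citep{gomez} and Momentum ResNets change
the model instead, so that activations can be recomputed backward. In finite
precision, Momentum ResNets also keep the bits lost in multiplications by
$\gamma$ \citep{maclaurin}. The cost studied here is different, since it is
present in exact arithmetic and does not depend on $\gamma$.

\paragraph{Representation capabilities.}
\citet{sander} study the linear maps represented by continuous Momentum ResNets,
and \citet{ruiz} prove interpolation and $L^2$ approximation results for the
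nonlinear model. \citet{teshima} prove universal approximation for coupling
networks. \citet{zhang} and \citet{kuehn} represent maps exactly by padded neural
ODEs with general vector fields. In these results the dimension does not depend
on the depth of the target. The closest negative result is due to
\citet{koehler}, who use analyticity to show that unpadded tanh coupling networks
of any size miss a simple entrywise map. We know of no earlier lower bound on the
padding that grows with the depth of the target.

\paragraph{Reversible computation.}
\citet{bennett} simulates $k$ irreversible steps reversibly with about $\log_2k$
checkpoints, and our construction uses his schedule. \citet{li} prove that this
number is optimal in the reversible pebble game. \citet{chan} obtain a
logarithmic overhead on wider graphs, and \citet{yokoyama} studies space-optimal
pebbling of chains. These results restrict the simulator to pebbling moves. The
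restriction matters, because reversible Turing machines need no space overhead
when time is unlimited \citep{lange}.

\citet{frank} go beyond pebbling for time-bounded machines with an oracle or a
read-only table. We borrow their idea of extracting information from a state by
running it forward or backward. They keep the better of the two directions, which
loses a factor $2$. We interleave the directions and obtain the sharp leading
constant. Our induction is modeled on the bisection of \citet{li}.

\paragraph{Identifiability.}
We need no oracle because distinct neurons are linearly independent
(Lemma~\ref{lem:free}). For tanh this is known, from \citet{sussmann} for one
layer, \citet{fefferman} for generic deep networks and \citet{vlacic} in general.
We include a short proof from the theorem of \citet{ax}, which also covers SiLU.

\paragraph{Notations.}
Unless stated otherwise, $\sigma$ is $\tanh$ or the SiLU $s\mapsto s/(1+e^{-s})$.
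On a given Euclidean space, $\cF_{-1}$ denotes the constant functions, $\cF_0$
the real affine functions, and
\[
\cF_{h+1}=\cF_0+\Span\{\sigma(u):u\in\cF_h\},\qquad \cF=\textstyle\bigcup_h\cF_h .
\]
A map \emph{has $h$ hidden layers} if its coordinates are in $\cF_h$. A
\emph{block} is a map $y\mapsto Ly+c+W\sigma(Uy+b)$ of any width.

\section{Momentum ResNets as reversible networks}

\subsection{Models}

\paragraph{Padded Momentum ResNets.}
A Momentum ResNet of dimension $D\ge d$ starts from $y_0=(x,0)$ and $v_0=0$. It
runs \eqref{eq:momentum} for finitely many layers, each $f_n$ being a block, and
outputs a linear function of the last $y_n$. Its \emph{size} $N$ is the sum of
the widths of its layers. It \emph{represents} the ResNet \eqref{eq:resnet} if
its output is $x_k$ for all $x$.

\paragraph{Reversible networks.}
The lower bound holds for a larger class. A \emph{reversible network} has a state
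$z\in\RR^m$, which is initially an affine function of $x$. Each of its finitely
many steps is either an invertible affine map or a \emph{neuron step}
\begin{equation}\label{eq:step}
z\mapsto z+w\,\sigma(a\cdot z+c)\qquad\text{with}\quad a\cdot w=0 .
\end{equation}
The output is an affine function of the last state, and the size $N$ is the
number of neuron steps.

For disjoint sets of coordinates $R$ and $S$, we call $z_S\leftarrow z_S+g(z_R)$
an \emph{update}. If $g$ is a block, the update consists of one affine step and
one neuron step per neuron. Hence RevNets and additive coupling networks built
from blocks are reversible networks. So is a Momentum ResNet, with $m=2D$ and the
same size. This remains true if $v_0$ is a block applied to $y_0$, or if the
momentum is any nonzero number depending on the layer.

\paragraph{Generic ResNets.}
We call \eqref{eq:resnet} \emph{generic} if, for every $n$:
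\begin{itemize}
\item any $d$ rows of $U_n$ are linearly independent;
\item any $d$ columns of $W_n$ are linearly independent;
\item no two rows of $(U_n\mid b_n)$ are equal up to sign.
\end{itemize}
This holds for almost all weights, tied or not. An explicit example is
$(U_n)_{ji}=j^{i-1}$, $(b_n)_j=j$ and $W_n=\eta U_n^{\top}$ with $\eta\neq0$.
Since $\eta$ can be small, generic ResNets include diffeomorphisms and Euler
schemes of autonomous neural ODEs.

\subsection{Memory cost of an exact conversion}

There are two ways to advance through a ResNet reversibly. A checkpoint costs $d$
coordinates and doubles the reachable depth. One can also compute and uncompute
pre-activations one at a time. This costs one coordinate per layer, and
exponentially many neurons. Combining the two gives the following result.

\begin{proposition}[Exact conversion]\label{prop:upper}
Let $\sigma$ be any activation and $\gamma\in(0,1)$. Let $r,\ell\ge1$ be integers
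with $k\le\ell(2^r-1)$. Every ResNet \eqref{eq:resnet} is represented by a
Momentum ResNet of dimension
\[
D=\Big\lceil\frac{(r+1)d+\ell-1}{2}\Big\rceil .
\]
If $\ell=1$, its size is at most $p(3^r-1)/2$.
\end{proposition}

\section{Representation capabilities}

\subsection{A lower bound for reversible networks}

Our main result says that Proposition~\ref{prop:upper} leaves almost no room for
improvement in the dimension.

\begin{theorem}[Lower bound on the state]\label{th:lower}
Let $\sigma$ be tanh or SiLU, and let \eqref{eq:resnet} be generic with
$p\ge3d$. Suppose that a reversible network with state dimension $m$ and size $N$
outputs $x_k$ for all $x$ in a nonempty open set. Then
\begin{equation}\label{eq:short}
m\ge 2d+\min(k-1,\,d)
\end{equation}
and
\begin{equation}\label{eq:long}
k<2^{\lfloor m/d\rfloor}\,\min\Big(2d,\ \log_2\frac{2N}{d}\Big).
\end{equation}
\end{theorem}

The proof, in Appendices~\ref{app:free} to~\ref{app:lower}, has three steps.
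First, we project away every neuron that does not occur in the ResNet. What is
left of the reversible network is a word whose letters are neurons of the ResNet.
Second, we grow a window in this word, one letter at a time and on either side.
Each layer that the window meets before it has met most of the previous layer
accounts for up to $d$ state coordinates. Third, we show that some way of growing
the window accounts for as many coordinates as \eqref{eq:long} claims.

\subsection{Optimal dimension of Momentum ResNets}

\begin{theorem}[Optimal dimension]\label{th:optimal}
Let $\sigma$ be tanh or SiLU, let $\gamma\in(0,1)$, and let \eqref{eq:resnet} be
generic with $p\ge3d$. Let $D^*$ be the least dimension of a Momentum ResNet that
represents it.
\begin{enumerate}
\item[(a)] If $k\le d+1$, then $D^*=d+\lfloor k/2\rfloor$.
\item[(b)] For all $k$ and $d$, $\ |2D^*-d\log_2(1+k/d)|\le3d$.
\item[(c)] Let $c\ge\log_23$, and let $D^*_c$ be the least dimension when the
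size is at most $2pk^c$. Then
\[
d\log_2k-d\log_2\log_2\frac{4pk^c}{d}\ <\ 2D^*_c\ \le\ d\log_2k+3d .
\]
\item[(d)] A representation of dimension $D\le Cd$ has size
$N>\frac d2\,2^{k/4^C}$, and exists only if $k<2\cdot4^Cd$.
\end{enumerate}
\end{theorem}

When $k$ is much smaller than $d$, part (a) shows that a little padding is enough
in principle, but part (d) shows that the size is then exponential in $k$. At
polynomial size and for $p=O(d)$, part (c) shows that the state is as large as
about $\log_2k$ activations. This is the order of memory with which checkpointing
differentiates the original ResNet.

\paragraph{Deeper residual functions.}
In these bounds, an extra hidden layer in every residual function is worth only
one state coordinate.

\begin{proposition}[Deeper residual functions]\label{prop:deep}
Under the assumptions of Theorem~\ref{th:optimal}, suppose that the ResNet is
represented by \eqref{eq:momentum} with functions $f_n$ that have $h\ge1$ hidden
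layers. Then
\[
2D+h-1\ge2d+\min(k-1,d)\qquad\text{and}\qquad 2D+h-1>d\log_2\frac{k}{2d}.
\]
\end{proposition}

\subsection{The role of exactness}

\begin{proposition}[Approximation]\label{prop:approx}
Under the assumptions of Theorem~\ref{th:optimal}, let $B\subset\RR^d$ be a
closed ball of positive radius.
\begin{enumerate}
\item[(a)] The map $x\mapsto x_k$ is a uniform limit on $B$ of Momentum ResNets
of dimension $d$, depth $k$ and width $p$.
\item[(b)] Fix $D$, a depth and widths such that $m=2D$ and $N$ violate
\eqref{eq:short} or \eqref{eq:long}. Along any sequence of such Momentum ResNets
that converges to $x_k$ uniformly on $B$, the norm of the parameters tends to
infinity.
\end{enumerate}
\end{proposition}

The networks in (a) multiply their activations by a large factor $M$ at each
layer. They hide the past in ever less significant digits, over a dynamic range
$M^k$.

\section*{Conclusion}

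We have determined the state that a Momentum ResNet needs to compute exactly the
function of a generic tanh or SiLU ResNet with $p\ge3d$. The answer is exact for
$k\le d+1$ and is known up to $3d$ in general. For these networks, a state
independent of the depth can only be obtained by changing the function. Our proof
does not cover ReLU, narrow blocks, non-generic weights such as convolutions, or
multiplicative couplings. It also gives no rate in
Proposition~\ref{prop:approx}(b). We leave these questions open.

\appendix
\section*{Appendix}

Section~\ref{app:upper} gives the construction. Sections~\ref{app:free}
to~\ref{app:lower} prove the lower bound, and the last two sections derive the
remaining statements. The only external result used is Ax's theorem, which is
stated in Section~\ref{app:free}.

\section{Proofs}

\subsection{Exact conversion -- Proof of Proposition~\ref{prop:upper}}
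\label{app:upper}

\begin{lemma}[Momentum ResNets perform updates]\label{lem:updates}
Start from $z=(x,0)\in\RR^{2D}$, with $D\ge d$, and apply finitely many updates
by blocks with $|R|,|S|\le D$. Any $d$ coordinates of the result are the output
of a Momentum ResNet of dimension $D$ with the same number of neurons.
\end{lemma}

\begin{proof}
With $y_{-1}=y_0$, the iteration \eqref{eq:momentum} reads
\begin{equation}\label{eq:twostep}
y_{n+1}=G_n(y_n)-\gamma y_{n-1},\qquad G_n(y)=(1+\gamma)y+(1-\gamma)f_n(y).
\end{equation}
Write $y_n=c_nq_n$, where $c_{-1}=c_0=1$ and $c_{n+1}=-\gamma c_{n-1}$. Then
$q_{n+1}=q_{n-1}+g_n(q_n)$, where $g_n(q)=G_n(c_nq)/c_{n+1}$ is an arbitrary
block of the same width as $f_n$. We thus have two halves of size $D$, each
updated in turn by a block of the other. The choice $g_0(q)=-q$ makes the halves
equal to $(x,0)$ and $0$. The choice $g_n=0$ skips a turn.

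If two coordinates $\alpha,\beta$ lie in different halves, the linear updates
$\alpha\leftarrow\alpha+\beta$, $\beta\leftarrow\beta-\alpha$,
$\alpha\leftarrow\alpha+\beta$ turn $(\alpha,\beta)$ into $(\beta,-\alpha)$. The
sign can be absorbed in later weights. So we can split the $2D$ coordinates into
two halves in any way, without using neurons. Before each update, we put $R$ and
$S$ in different halves. At the end, we put the output coordinates in the half
that is read.
\end{proof}

\begin{lemma}[One coordinate per hidden layer]\label{lem:scratch}
An update by a map with $h\ge1$ hidden layers can be performed by updates by
blocks, using $h-1$ extra coordinates that start and end at zero. Each of these
updates reads $R$ or one extra coordinate, and writes to $S$ or one extra
coordinate.
\end{lemma}

\begin{proof}
The case $h=1$ is trivial. For $h>1$, write $g=g_0+\sum_iw_i\sigma(u_i)$ with
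$g_0$ affine and $u_i\in\cF_{h-1}$. Add $g_0(z_R)$ to $z_S$, and let $\zeta$ be
an extra coordinate. For each $i$, add $u_i(z_R)$ to $\zeta$, add
$w_i\sigma(\zeta)$ to $z_S$, and subtract $u_i(z_R)$ from $\zeta$. By induction,
the other $h-2$ extra coordinates suffice for the first and third operations.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Cut the ResNet into $2^r-1$ segments of at most $\ell$ layers, possibly empty.
Let $\xi_i$ be the activation after $i$ segments. We use $r+1$ groups of $d$
coordinates, the first of which holds $\xi_0$, and $\ell-1$ extra coordinates.

Following \citet{bennett}, we define procedures $P_j$. Given a group holding
$\xi_i$ and $j$ zero groups, $P_j$ adds $\pm\xi_{i+2^j}$ to a further group and
leaves the others unchanged. The procedure $P_0$ is one update with $\ell$ hidden
layers, performed by Lemma~\ref{lem:scratch}. The procedure $P_j$ calls $P_{j-1}$
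three times. It writes $\xi_{i+2^{j-1}}$ in a zero group, uses it to add
$\pm\xi_{i+2^j}$ to the target, and subtracts $\xi_{i+2^{j-1}}$ again.

Run $P_{r-1},\dots,P_0$ in this order, each from the result of the previous one
into a zero group. This is possible because $j+1$ groups are zero when $P_j$
starts. The last result is $\xi_{2^r-1}=x_k$, and Lemma~\ref{lem:updates} gives
the Momentum ResNet. There are $(3^r-1)/2$ calls to $P_0$, and each uses at most
$p$ neurons if $\ell=1$.
\end{proof}

\subsection{Linear independence of neurons}\label{app:free}

From now on $\cF$ consists of functions of $x\in\RR^d$. They are real analytic,
and we work in the field of fractions of real analytic functions on $\RR^d$. We
use the following case of \citet[Theorem~3]{ax}.

\begin{quote}
\emph{If $g_1,\dots,g_q$ are real analytic on $\RR^d$ and $\QQ$-linearly
independent modulo constants, then the transcendence degree of
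$\RR(g_1,\dots,g_q,e^{g_1},\dots,e^{g_q})$ over $\RR$ is at least $q$ plus the
generic rank of the Jacobian matrix of $(g_1,\dots,g_q)$.}
\end{quote}

Both activations can be written $\sigma(s)=\alpha(s)+\beta(s)\tanh(\kappa s)$,
with $(\alpha,\beta,\kappa)=(0,1,1)$ or $(s/2,s/2,1/2)$. In particular
$\sigma(u)\in\RR(u,e^u)$. Moreover,
\begin{equation}\label{eq:sym}
\sigma(-u)=-\sigma(u)\ \text{ for tanh},\qquad
\sigma(-u)=\sigma(u)-u\ \text{ for SiLU}.
\end{equation}

\begin{lemma}[Independence]\label{lem:free}
Let $u_1,\dots,u_s\in\cF$ be nonconstant, with $u_i\ne\pm u_j$ for $i\ne j$. Then
$\sigma(u_1),\dots,\sigma(u_s)$ are linearly independent modulo $\cF_0$.
\end{lemma}

\begin{proof}
\textbf{Step 1.} We show that if $g_1,\dots,g_q\in\cF$ are $\QQ$-independent
modulo constants, then the coordinates of $x$ and the $e^{g_i}$ are algebraically
independent over $\RR$.

Fix network formulas for the $g_i$. Let $A\subset\cF$ be the finite set made of
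the $g_i$, the coordinates of $x$, and all pre-activations in these formulas. By
enlarging the family $g=(g_i)$, we may assume that it is a maximal subset of $A$
that is $\QQ$-independent modulo constants. Every $u\in A$ is then a rational
combination of the $g_i$ plus a constant. Hence $e^u$ is algebraic over
$\RR(e^g)$, and the Jacobian of $g$ has rank $d$. Since $\sigma(u)\in\RR(u,e^u)$,
induction along the formulas shows that every $u\in A$ is algebraic over
$\RR(x,e^g)$. By Ax's theorem, $\RR(x,e^g)$ has transcendence degree at least
$q+d$. This proves the claim.

\textbf{Step 2.} Suppose that $\sum_jc_j\sigma(u_j)\in\cF_0$, where we keep only
the terms with $c_j\neq0$ and assume that there is one. Let $h\ge0$ be minimal
such that all $u_j$ are in $\cF_h$. The set $J=\{j:u_j\notin\cF_{h-1}\}$ is
nonempty, and
\begin{equation}\label{eq:relation}
\sum_{j\in J}c_j\,\beta(u_j)\tanh(\kappa u_j)=\rho\qquad\text{for some }\rho\in\cF_h .
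\end{equation}
Let $\KK$ be the field generated over $\RR$ by $x$ and all $e^u$ with
$u\in\cF_{h-1}$. By induction on the number of layers, $\cF_h\subset\KK$.

The $u_j$ generate a free abelian subgroup of $\cF_h/\cF_{h-1}$. Lift a basis of
it to $g_1,\dots,g_q\in\cF_h$. For $j\in J$ we can write $u_j=a_j\cdot g+r_j$,
with $a_j\in\ZZ^q\setminus\{0\}$ and $r_j\in\cF_{h-1}$. The $e^{g_i}$ are
algebraically independent over $\KK$. Indeed, a relation would involve finitely
many $e^u$ with $u\in\cF_{h-1}$. These are algebraic over the exponentials of a
maximal subfamily $g'$ of these $u$ that is $\QQ$-independent modulo constants,
and Step~1 applies to $(g',g)$.

Since $2\kappa$ is an integer, \eqref{eq:relation} is a rational identity in the
$e^{g_i}$ over $\KK$. It therefore remains true when the $e^{g_i}$ are replaced
by positive constants, which keep the denominators nonzero. Fix $\omega\in\RR^q$
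with $\QQ$-independent coordinates. We get, for all $x\in\RR^d$ and $t\in\RR$,
\[
\sum_{j\in J}c_j\,\beta(u_j(x))\tanh\big(\kappa\,(a_j\cdot\omega)\,t+\kappa\,r_j(x)\big)=\rho(x).
\]
Choose $x$ such that no $\beta(u_j(x))$ vanishes and the pairs $(a_j,r_j(x))$ are
distinct up to sign. This only excludes the zeros of finitely many nonzero
analytic functions. As $\tanh$ is odd, we obtain a constant function
$t\mapsto\sum_jc'_j\tanh(\mu_jt+\tau_j)$ with $c'_j\ne0$, $\mu_j>0$ and distinct
real pairs $(\mu_j,\tau_j)$. Take $j$ with $\mu_j$ maximal. The complex number
$(\mathrm{i}\pi/2-\tau_j)/\mu_j$ is a pole of the $j$-th term and of no other
term, a contradiction.
\end{proof}

\subsection{From a reversible network to a word}\label{app:word}

In Sections~\ref{app:word} to~\ref{app:lower} we work under the assumptions of
Theorem~\ref{th:lower}. By analyticity, the output equals $x_k$ on all of
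$\RR^d$. Let $U_{n,j}$ be the $j$-th row of $U_n$, and set
\[
u_{n,j}=U_{n,j}x_n+(b_n)_j,\qquad s_{n,j}=\sigma(u_{n,j}),\qquad s_n=(s_{n,j})_{j\le p}.
\]

\paragraph{The neurons of the ResNet are distinct.}
We claim that the $u_{n,j}$ are nonconstant and pairwise distinct up to sign.
Assume this for the layers before $n$. By Lemma~\ref{lem:free}, the constant $1$,
the coordinates of $x$ and the $s_{n',j}$ with $n'<n$ are linearly independent.
For $a\ne0$, the function
$a\cdot x_n=a\cdot x+\sum_{n'<n}a^\top W_{n'}s_{n'}$ is thus nonconstant. If
$n\ge1$, it has a nonzero coefficient on some $s_{n-1,j}$, because $W_{n-1}$ has
rank $d$. No earlier pre-activation has such a coefficient. The rows of $U_n$ are
nonzero, so $u_{n,j}$ is nonconstant and differs, up to sign, from all earlier
pre-activations. Finally, $u_{n,j}=\pm u_{n,j'}$ would force two rows of
$(U_n\mid b_n)$ to agree up to sign. This proves the claim.

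\paragraph{Projection.}
Choose one representative in each pair $\pm u$ of nonconstant elements of $\cF$,
so that all $u_{n,j}$ are representatives. By Lemma~\ref{lem:free} and
\eqref{eq:sym}, the constant $1$, the coordinates of $x$, and the $\sigma(u)$ for
representatives $u$ form a basis of $\cF$. Let $\cE$ be the span of the
coordinates of $x$ and of the $s_{n,j}$. Let $\pi:\cF\to\cE$ be the projection
that kills the other basis elements. By \eqref{eq:sym},
\begin{equation}\label{eq:proj}
\pi\sigma(u)\in\RR\,\pi u+\RR\,s_{n,j}\ \text{ if }u=\pm u_{n,j},\qquad
\pi\sigma(u)\in\RR\,\pi u\ \text{ for all other }u\in\cF .
\end{equation}

\paragraph{The word.}
The coordinates of each state of the reversible network are in $\cF$. Let $V$ be
the span of their images under $\pi$, so that $\dim V\le m$. An invertible affine
step does not change $V$. Consider a neuron step with pre-activation
$u=a\cdot z+c$, which turns $V$ into $V'$. Since $a\cdot w=0$, we have
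$\pi u\in V\cap V'$. By \eqref{eq:proj}, $V=V'$ unless $u=\pm u_{n,j}$ for some
$(n,j)$. In that case $V+\RR s_{n,j}=V'+\RR s_{n,j}$.

For each step of the latter kind, in order, we write down the \emph{letter}
$(n,j)$, whose \emph{layer} is $n$. If it is at position $t$, we set
$\inp(t)=U_{n,j}x_n$ and $\out(t)=s_{n,j}$. To record the output, we then append
the letters $(k,1),\dots,(k,d)$, with $U_k=\mathrm{Id}_d$, $s_{k,j}=0$ and $V$
unchanged. We obtain a word with positions $\Omega=\{1,\dots,T\}$, at most $N$ of
which have layer less than $k$. We also obtain subspaces $V_0,\dots,V_T$ of $\cE$
of dimension at most $m$. The space $V_0$ consists of linear functions of $x$,
and
\begin{equation}\label{eq:moves}
\inp(t)\in V_{t-1}\cap V_t,\qquad V_{t-1}+\RR\out(t)=V_t+\RR\out(t)\qquad(t\in\Omega).
\end{equation}

\subsection{A dimension count along flags}\label{app:flags}

For an interval $H\subset\Omega$, let $\nu_n(H)$ be the number of
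\emph{distinct} letters of layer $n$ in $H$, and let $\nu_{-1}(H)=0$. A
\emph{flag} of an interval $J$ is a chain $\cH$ of intervals
$\emptyset=H_0\subset H_1\subset\dots\subset H_{|J|}=J$ with $|H_i|=i$. Every
chain of subintervals of $J$ extends to a flag of $J$. For $0\le n\le k$, define
\[
\varphi_n(\cH)=\max\big\{\min(\nu_n(H),d)\ :\ H\in\cH,\ \nu_{n-1}(H)\le p-d\big\},
\qquad
\varphi_{(a,b]}=\sum_{a<n\le b}\varphi_n .
\]
An interval $H$ is an \emph{$n$-gap} if $\nu_n(H)\ge d$ and
$\nu_{n-1}(H)\le p-d$. Thus $\varphi_n(\cH)=d$ exactly when some member of $\cH$
is an $n$-gap. A flag is \emph{$(a,b]$-free} if none of its members is an $n$-gap
with $a<n\le b$. An interval is a member of each of its flags, and $p-d\ge d$, so
downward induction on $n$ gives
\begin{equation}\label{eq:down}
\text{$J$ has an $(a,b]$-free flag and $\nu_b(J)\ge d$}
\quad\Longrightarrow\quad \nu_n(J)\ge d\ \text{ for }a\le n\le b .
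\end{equation}

\begin{lemma}[Dimension count]\label{lem:count}
The flag of $\Omega$ that grows from left to right is $(0,k]$-free, and $N\ge d$.
Every flag $\cH$ of every interval satisfies $\varphi_{(0,k]}(\cH)\le m-d$.
\end{lemma}

\begin{proof}
Let $\cH$ be a flag of $\Omega$, and let $t_i$ be the position in
$H_i\setminus H_{i-1}$. Let $E_i$ be the span of all $\inp(t)$ and $\out(t)$ with
$t\in H_i$. Call $i$ \emph{early} if the letter $(n,j)$ at $t_i$ does not occur
in $H_{i-1}$, and
\[
\nu_n(H_{i-1})<d,\qquad \nu_{n-1}(H_{i-1})\le p-d .
\]
There are $\varphi_n(\cH)$ early indices of layer $n$.

\textbf{A separating form.} Let $i$ be early, with letter $(n,j)$. Any $d$ rows
of $U_n$ are independent. So there is $\xi\in\RR^d$ with $U_{n,j}\xi=1$ and
$U_{n,j'}\xi=0$ for all letters $(n,j')$ in $H_{i-1}$. We define a linear form
$\lambda$ on $\cE$ by its values on the basis, and apply it to vectors
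coordinatewise.
\begin{itemize}
\item If $n=0$, set $\lambda(x)=\xi$.
\item If $n\ge1$, choose $\lambda(s_{n-1})$ with $W_{n-1}\lambda(s_{n-1})=\xi$,
supported on $d$ letters absent from $H_{i-1}$.
\item If $n<k$, choose $\lambda(s_n)$ with $W_n\lambda(s_n)=-\xi$, supported on
$d$ letters absent from $H_{i-1}$.
\end{itemize}
All other values are zero. The choices are possible because at least $d$ letters
of each of these layers are absent, and any $d$ columns of $W_{n-1}$ or $W_n$ are
independent. By \eqref{eq:resnet}, $\lambda(x_n)=\xi$ and $\lambda(x_{n'})=0$ for
$n'\ne n$. Hence
\begin{equation}\label{eq:sep}
\lambda(\inp(t_i))=1,\qquad\lambda(E_{i-1})=0,\qquad\text{and}\quad
\lambda(V_0)=0\ \text{ if }n\ge1 .
\end{equation}

\textbf{The left-to-right flag.} For this flag, \eqref{eq:moves} gives
$\inp(t_i)\in V_0+E_{i-1}$. By \eqref{eq:sep}, no index of layer $n\ge1$ is
early, so the flag is $(0,k]$-free. As $\nu_k(\Omega)=d$, \eqref{eq:down} gives
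$\nu_0(\Omega)\ge d$. Therefore $N\ge d$, and every flag of $\Omega$ has
$\varphi_0=d$.

\textbf{General flags.} Let $V=V_{t_1}$. We claim that $\inp(t_i)\in V+E_{i-1}$
for all $i$. This is clear for $i=1$. For $i>1$, write
$H_{i-1}=\{t',\dots,t''\}$. Applying \eqref{eq:moves} backward and forward from
$t_1$ shows that $V_{t'-1}$ and $V_{t''}$ are contained in $V+E_{i-1}$. Since
$t_i$ is $t'-1$ or $t''+1$, one of these two spaces contains $\inp(t_i)$.

Write $\inp(t_i)=v+e$ with $v\in V$ and $e\in E_{i-1}$. Then $v\in V\cap E_i$. If
$i$ is early, \eqref{eq:sep} gives $v\notin E_{i-1}$. So $\dim(V\cap E_i)$
increases at each early index, and $d+\varphi_{(0,k]}(\cH)\le\dim V\le m$.
Finally, a flag of a subinterval extends to a flag of $\Omega$, and extending it
does not decrease any $\varphi_n$.
\end{proof}

\subsection{Existence of heavy flags}\label{app:heavy}

The rest of the argument is combinatorial. The first lemma gives the price of
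avoiding gaps, in dimension and in size.

\begin{lemma}[Intervals without gaps]\label{lem:nogap}
Let $1\le\ell\le b\le k$. Let $J$ be an interval with $\nu_b(J)\ge d$ that
contains no $n$-gap with $b-\ell<n\le b$. Then $J$ has a flag with
$\varphi_{(b-\ell,b]}\ge\ell$, and $N\ge2^\ell d$.
\end{lemma}

\begin{proof}
Let $b-\ell<n\le b$, and let $I\subset J$ be an interval with $\nu_n(I)\ge d$.
Since $I$ is not an $n$-gap, $\nu_{n-1}(I)>p-d\ge2d$.

Pick a position $t\in I$ of layer $n$. On one side of $t$, the interval $I$ has
at least $d$ distinct letters of layer $n-1$. Extending from $t$ to that side
gives an interval $I'\subset I$ with $\nu_n(I')\ge1$ and
$\nu_{n-1}(I')=d\le p-d$. Start from $I=J$ and $n=b$, and repeat with $I'$ and
$n-1$. This gives $\ell$ nested intervals. A flag of $J$ containing them has
$\varphi_n\ge1$ for all $b-\ell<n\le b$.

Next, cut $I$ after its shortest prefix with $\nu_{n-1}=d$. Both parts have
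$\nu_{n-1}\ge d$. Repeating this from $I=J$ gives $2^\ell$ disjoint intervals,
each with $d$ letters of layer $b-\ell<k$. Hence $N\ge2^\ell d$.
\end{proof}

Set $\Lambda=\lfloor\log_2(2N/d)\rfloor\ge1$, so that $2^\Lambda d>N$. Define
\[
\ell_r=\min(rd,\Lambda),\qquad K_0=0,\qquad K_r=2K_{r-1}+\ell_r\quad(r\ge1).
\]

\begin{lemma}[Heavy flags]\label{lem:heavy}
Let $r\ge1$ and $0\le a<b\le k$ with $b-a\ge K_r$. Let $J$ be an interval with
$\nu_b(J)\ge d$ that has an $(a,b]$-free flag. Then $J$ has a flag with
$\varphi_{(a,b]}\ge rd$.
\end{lemma}

\begin{proof}
We use induction on $r$. Suppose first that $J$ contains no $n$-gap with
$b-\ell_r<n\le b$. Lemma~\ref{lem:nogap} gives $N\ge2^{\ell_r}d$, so
$\ell_r<\Lambda$ and $\ell_r=rd$. The same lemma then gives the required flag.

We may thus assume that $J$ contains a $b'$-gap with $b-\ell_r<b'\le b$. If
$r=1$, any flag having this gap as a member will do. For $r\ge2$, set
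$c=b'-K_{r-1}$. Then
\[
(c-1)-a\ \ge\ b-\ell_r-K_{r-1}-a\ \ge\ K_{r-1}\ \ge\ 1 .
\]
Among the subintervals of $J$ that contain a $b'$-gap and have a $(c,b']$-free
flag, let $J'$ be a shortest one. It exists because $J$ qualifies. We have
$\nu_{b'}(J')\ge d$, hence $\nu_c(J')\ge d$ by \eqref{eq:down}.

\textbf{Case 1: $J'$ has no $(a,c]$-free flag.} The induction hypothesis for
$(c,b']$ gives a flag of $J'$ with $\varphi_{(c,b']}\ge(r-1)d$. This flag is not
$(a,c]$-free, so it also has $\varphi_{(a,c]}\ge d$.

\textbf{Case 2: $J'$ has an $(a,c]$-free flag.} Then $\nu_{c-1}(J')\ge d$ by
\eqref{eq:down}. The interval $J'$ is a member of a $(c,b']$-free flag, so it is
not itself a $b'$-gap. Hence it has an endpoint $t$ such that
$J''=J'\setminus\{t\}$ still contains a $b'$-gap. By minimality of $J'$,
\begin{equation}\label{eq:minimal}
\text{$J''$ has no $(c,b']$-free flag.}
\end{equation}
Removing $t$ from the members of a flag of $J'$ gives a flag of $J''$. This
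operation can only change the counts $\nu_n$ for $n$ equal to the layer of $t$.
Applied to the $(c,b']$-free flag of $J'$, it shows by \eqref{eq:minimal} that
the layer of $t$ lies in $[c,b']$. Applied to the $(a,c]$-free flag of $J'$, it
then gives an $(a,c-1]$-free flag of $J''$. Moreover,
$\nu_{c-1}(J'')=\nu_{c-1}(J')\ge d$. The induction hypothesis for $(a,c-1]$ gives
a flag of $J''$ with $\varphi_{(a,c-1]}\ge(r-1)d$. By \eqref{eq:minimal}, this
flag also has $\varphi_{(c,b']}\ge d$.

In both cases a subinterval of $J$ has a flag with $\varphi_{(a,b]}\ge rd$, and
we extend it to a flag of $J$.
\end{proof}

\subsection{Lower bound on the state -- Proof of Theorem~\ref{th:lower}}
\label{app:lower}

\begin{proof}
\textbf{Proof of \eqref{eq:short}.} By Lemma~\ref{lem:count} and
\eqref{eq:down}, $\nu_{k-1}(\Omega)\ge d$. Let $J$ be the shortest suffix of
$\Omega$ with $\nu_{k-1}(J)=d$. It contains the $d$ appended letters, so it is a
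$k$-gap, and all its flags have $\varphi_k=d$.

We claim that some flag of $J$ has $\varphi_{(0,k-1]}\ge\min(k-1,d)$. This is
trivial if $k=1$. If $J$ contains an $n$-gap with $1\le n\le k-1$, take a flag
having that gap as a member. Otherwise apply Lemma~\ref{lem:nogap} with
$b=\ell=k-1$. Lemma~\ref{lem:count} now gives $d+\min(k-1,d)\le m-d$.

\textbf{Proof of \eqref{eq:long}.} Let $r=\lfloor m/d\rfloor$, so that $r\ge2$
and $rd>m-d$. If $k\ge K_r$, Lemma~\ref{lem:heavy} applies to $J=\Omega$ and
$(a,b]=(0,k]$. It gives a flag with $\varphi_{(0,k]}\ge rd$, which contradicts
Lemma~\ref{lem:count}. Hence
\[
k<K_r=2^r\sum_{i=1}^r2^{-i}\min(id,\Lambda)\le2^r\min(2d,\Lambda). \qedhere
\]
\end{proof}

\subsection{Optimal dimension -- Proof of Theorem~\ref{th:optimal}}

\begin{proof}
We apply Theorem~\ref{th:lower} with $m=2D$.

(a) By \eqref{eq:short}, $2D^*\ge2d+k-1$. Proposition~\ref{prop:upper} with $r=1$
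and $\ell=k$ attains $\lceil(2d+k-1)/2\rceil=d+\lfloor k/2\rfloor$.

(b) Proposition~\ref{prop:upper} with $\ell=d$ and $r=\lceil\log_2(1+k/d)\rceil$
gives $2D^*\le(r+2)d\le d\log_2(1+k/d)+3d$. If $k\ge d$, then \eqref{eq:long}
gives $2D^*>d\log_2\frac k{2d}\ge d\log_2(1+k/d)-2d$. If $k<d$, then
$2D^*\ge2d>d\log_2(1+k/d)$.

(c) The lower bound follows from \eqref{eq:long} and $N\le2pk^c$. For the upper
bound, take $\ell=1$ and $r=\lceil\log_2(k+1)\rceil\le\log_2k+1$ in
Proposition~\ref{prop:upper}. Then $2D\le(r+1)d+1\le d\log_2k+3d$ and
$N\le\frac32\,p\,k^{\log_23}$.

(d) Both claims follow from \eqref{eq:long} and $2^{\lfloor m/d\rfloor}\le4^C$.
\end{proof}

\subsection{Deeper blocks and approximation -- Proofs of
Propositions~\ref{prop:deep} and~\ref{prop:approx}}

\begin{proof}[Proof of Proposition~\ref{prop:deep}]
Apply Lemma~\ref{lem:scratch} to each update $v\leftarrow v+(1-\gamma)f_n(y)$,
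reusing the same extra coordinates. This gives a reversible network with
$m=2D+h-1$ and the same output. Theorem~\ref{th:lower} applies to it.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:approx}]
(a) Write \eqref{eq:resnet} as $x_{n+1}=F_n(x_n)$. In \eqref{eq:twostep}, choose
$G_0(y)=MF_0(y)+\gamma y$, and $G_n(y)=M^{n+1}F_n(M^{-n}y)$ for $n\ge1$. Then
$\tilde x_n=M^{-n}y_n$ satisfies
\[
\tilde x_0=x_0,\qquad\tilde x_1=x_1,\qquad
\tilde x_{n+1}=F_n(\tilde x_n)-\gamma M^{-2}\tilde x_{n-1}.
\]
The $F_n$ are Lipschitz, so $\tilde x_k\to x_k$ uniformly on $B$ as $M\to\infty$.

(b) Otherwise, a subsequence of the parameters, readout included, converges. The
output depends continuously on the parameters, so the limit network outputs $x_k$
on $B$. This contradicts Theorem~\ref{th:lower}. (\citet{koehler} use the same
compactness argument.)
\end{proof}

\end{document}
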